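# Classifying Ontology-Mediated Queries with a Covering Axiom Is ExpTime-Hard on Oriented Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerasimova, Kikot, Kurucz, Podolskii and Zakharyaschev determined the data complexity of every directed-path query mediated by a covering axiom $A\sqsubseteq F\sqcup T$ with disjoint $F$ and $T$. Their AC⁰/NL/P/coNP tetrachotomy can be read off the query, and they asked for explicit classifications of undirected paths and trees. We show that neither class has a classification checkable in polynomial time. For paths with arbitrarily oriented edges, it is ExpTime-hard to distinguish the queries that are L-complete and rewritable to symmetric datalog from those that are coNP-complete and not rewritable to datalog. This holds with or without the disjointness axiom, for a single binary predicate, a bounded number of $F$- and $T$-nodes, and no node carrying both labels. For datalog rewritability we prove a matching upper bound, valid for all tree-shaped queries with one atom per edge.

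## 1. Introduction

### 1.1. The question

Given an ontology-mediated query (OMQ), one would like to know how hard it is to answer and into which database language it can be rewritten. For expressive ontology languages, such questions have very high complexity [3, 4, 5]. Gerasimova et al. [1] proposed to look for explicit answers in the simplest disjunctive setting, where the ontology is one of

$$\mathsf{cov}_A=\{A\sqsubseteq F\sqcup T\},\qquad \mathsf{cov}_A^\bot=\{A\sqsubseteq F\sqcup T,\ F\sqcap T\sqsubseteq\bot\}.$$

Paired with a Boolean conjunctive query (CQ) $q$, these give a *d-sirup* and a *dd-sirup*, respectively. Answering them means deciding whether every way of colouring the $A$-nodes of the data by $F$ or $T$ produces a homomorphic image of $q$.

The main result of [1] classifies the dd-sirups in which $q$ is a directed path. To find the complexity, one counts the $F$- and $T$-nodes of $q$ and tests a periodicity condition. The first open problem in [1] asks for explicit classifications of further families, among them undirected paths and trees.

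There were grounds for optimism. The high complexity known for d-sirups was traced in [1] to two features: nodes labelled by both $F$ and $T$, called *twins*, and multiple edges between two variables. A twinless path has neither. In particular, it gives an OMQ in AC⁰ if it lacks $F$ or lacks $T$, and an L-hard one otherwise [1, Section 3.2].

### 1.2. Our contribution

We show that all the remaining borders become intractable once the edges of the path may point in either direction. We call such a CQ an *oriented path*.

**Theorem 1 (gap).** *There is a constant $c$ with the following property. For every language $\mathcal L$ in ExpTime, one can compute in polynomial time, from a string $x$, a twinless oriented path $q_x$ with one binary predicate and at most $c$ labelled nodes such that, for both $\mathcal O=\mathsf{cov}_A$ and $\mathcal O=\mathsf{cov}_A^\bot$:*

- *if $x\in\mathcal L$, then $(\mathcal O,q_x)$ is coNP-complete and not datalog-rewritable;*
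- *if $x\notin\mathcal L$, then $(\mathcal O,q_x)$ is L-complete and symmetric-datalog-rewritable.*

The gap is as wide as it can be. Every (d)d-sirup is in coNP, and membership of twinless ones in AC⁰ is trivial to decide.

**Theorem 2.** *Datalog rewritability of d- and dd-sirups with a tree-shaped CQ, having one atom per edge, is decidable in ExpTime.*

**Corollary 3.** *For d-sirups, and for dd-sirups, with an oriented path CQ:*

1. *deciding datalog rewritability is ExpTime-complete;*
2. *deciding linear- or symmetric-datalog rewritability is ExpTime-hard;*
3. *for each of L, NL and P that differs from coNP, deciding whether the OMQ can be answered in that class is ExpTime-hard.*

As P ≠ ExpTime, the first two items exclude polynomial-time criteria unconditionally. This answers parts (ii) and (iv) of the first open problem of [1] in the negative, if a classification is required to be efficiently checkable. It also follows that every sound polynomial-time test for datalog rewritability, such as markability [8], is incomplete on oriented paths. By [1], markability is complete for dd-sirups with a directed path.

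The proof of Theorem 1 has to overcome two obstacles.

First, we have one path and need a disjunction of many patterns. Concatenating the patterns gives their conjunction. We add two end markers that can be mapped onto any data node serving both as a $T$-node and as an $F$-node of the query. These are the only nodes at which the choice of colour matters, and at each of them the path folds down to a single pattern.

Second, the data may colour any node in advance. If a computation is encoded as a derivation tree, the data can thus assert a premise without deriving it. We arrange that an asserted premise fixes the colours around it, so that only a complete derivation tree can transmit a *choice* of colour. If an accepting computation tree exists, its copies can be used as wires in a reduction of 3SAT. If none exists, what remains is undirected reachability.

**Structure of the article.** Section 2 gives the definitions. Section 3 proves Theorem 2 and prepares two standard encodings. Section 4 packs many patterns into one path, and Section 5 proves Theorem 1.

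### 1.3. Related work

The closest lower bound is due to Kikot et al. [2], who show that deciding FO-rewritability of d-sirups is 2ExpTime-hard. Their queries are dags with many twins, and the corresponding problem for dd-sirups is trivial. They also obtain tractable partial classifications for ditrees. Lutz and Sabellek [6] prove an ExpTime-complete trichotomy for $\mathcal{EL}$, where the ontology is part of the input. Further lower bounds use expressive ontologies or unions of CQs [3, 4, 5, 7]. We know of no published lower bound for classifying dd-sirups.

Several ingredients come from earlier work. Packing many rules into one is a familiar theme for datalog sirups [17, 2]. Detecting faulty computations by forbidden patterns is standard [18, 19]. We use the zigzag encoding of Bulín et al. [14], which refines an idea of Feder and Vardi [9]. The model built in Section 5.4 follows the principle of renamable Horn formulas [20]. Theorem 2 combines the usual translation of OMQs to constraint satisfaction problems (CSPs) [3] with the polynomial-time test for bounded width of cores [12, 13].

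## 2. Preliminaries

ABoxes and CQs are finite digraphs whose edges are labelled by binary predicates. Nodes of ABoxes may be labelled by $A$, $F$ and $T$, and nodes of CQs by $F$ and $T$. A CQ is *tree-shaped* if its underlying undirected graph is a tree and each edge carries exactly one atom. It is an *oriented path* if that tree is a path.

An $A$-node labelled by neither $F$ nor $T$ is *undecided*. A *model* of an ABox is obtained by giving each undecided node exactly one of the colours $F$ and $T$. We say that a node is *labelled* $T$ when referring to the ABox, and that it is *in* $T$ when referring to a model.

The answer to $(\mathsf{cov}_A,q)$ is 'yes' if $q$ maps homomorphically to every model. The answer to $(\mathsf{cov}_A^\bot,q)$ is 'yes' if this holds or the ABox contains a twin.

A *datalog rewriting* is a datalog program that derives its goal on exactly the ABoxes with answer 'yes'. A program is *linear* if each rule body has at most one IDB atom. A linear program is *symmetric* if, with each recursive rule $I(\bar x)\leftarrow J(\bar y)\wedge E(\bar z)$, it also contains $J(\bar y)\leftarrow I(\bar x)\wedge E(\bar z)$. Symmetric programs can be evaluated in L [15]. UCQ stands for a union of CQs.

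## 3. Initial observations

### 3.1. The upper bound for tree-shaped CQs

We use two known facts about a finite structure $\mathbb B$. The complement of $\mathrm{CSP}(\mathbb B)$ is definable in datalog iff $\mathrm{CSP}(\mathbb B)$ has bounded width [9]. Given a *core* $\mathbb B$, one can decide bounded width in polynomial time [12, Corollary 3.10].

*Proof of Theorem 2.* Root $q$ at a variable $x_0$. A *type* is a set $d$ whose members are non-root variables or the labels $F$, $T$. Write $d\models x$ if $d$ contains all labels and all children of $x$. The elements of the template $\mathbb D$ are the types with $d\not\models x_0$; for $\mathsf{cov}_A^\bot$, we also require $\{F,T\}\not\subseteq d$.

A type is labelled by $F$ or $T$ if it contains that label, and by $A$ if it contains either. We put $R(d,d')$ in $\mathbb D$ if, for every variable $y$ with parent $x$,

- $R(x,y)\in q$ and $d'\models y$ imply $y\in d$, and
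- $R(y,x)\in q$ and $d\models y$ imply $y\in d'$.

An ABox has answer 'no' iff it maps to $\mathbb D$. Indeed, given a model avoiding $q$, send each node $a$ to the set of its colours together with those $y$ for which the branch from the parent of $y$ through $y$ matches at $a$. Conversely, given a homomorphism $g$ to $\mathbb D$, give each undecided node a colour from its type. By induction, if the subtree of $x$ matches at $a$, then $g(a)\models x$. So $q$ has no match.

It remains to compute the core of $\mathbb D$ in time polynomial in $|\mathbb D|$ and $|q|$. In any quotient $\mathbb X$ of $\mathbb D$, every $A$-node is labelled by $F$ or $T$. Hence $\mathbb X\to\mathbb D$ iff $q\not\to\mathbb X$ and, for $\mathsf{cov}_A^\bot$, $\mathbb X$ has no twin. This can be tested in polynomial time because $q$ is a tree.

Start with $\mathbb X=\mathbb D$, and identify pairs of elements as long as the result still maps to $\mathbb D$. The final structure is homomorphically equivalent to $\mathbb D$. It has no non-injective endomorphism, so it is a core. As $\mathbb D$ is of exponential size, the theorem follows. ∎

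### 3.2. Oriented paths as words

Fix a finite set $\Lambda$ of symbols. A *letter* is a non-empty subset of $\Lambda$. A *network* is a finite set of nodes, partially labelled by $A$, $F$ and $T$, with a symmetric relation $\sim_I$ for each letter $I$, such that

$$a\sim_I b\ \text{ implies }\ a\sim_I a,\qquad\qquad a\sim_J b\ \text{ and }\ I\subseteq J\ \text{ imply }\ a\sim_I b .$$

A node $a$ *has* the letter $I$ if $a\sim_I a$. Any list of undirected edges and loops labelled by letters generates a least network. Models of networks are defined as for ABoxes.

A *word* is a sequence $I_1\dots I_m$ of letters in which some of the $m+1$ gaps carry a label $F$ or $T$. A *reading* of it is a sequence of nodes $a_0\sim_{I_1}a_1\sim_{I_2}\dots\sim_{I_m}a_m$ that respects these labels. Thus a letter can be read by crossing an edge whose label includes it, or by waiting at an end of such an edge. A model is *$w$-free* if the word $w$ has no reading in it.

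Identify $\Lambda$ with $\{1,\dots,n\}$. For a letter $I$, let $Z_I$ be the oriented path $\to Z^1\c… Z^n\to$, where $Z^s$ is $\to$ if $s\in I$ and $\to\leftarrow\to$ otherwise. It rises from level $0$ to level $n+2$, and its inner nodes lie strictly between these levels.

There is a homomorphism $Z_I\to Z_J$, necessarily preserving both ends, iff $I\subseteq J$ [14]. Indeed, a zigzag folds onto an edge. Conversely, for $s\in I$, the edge $Z^s$ is the middle of three consecutive forward edges, whereas no edge of a zigzag is.

Let $q_w$ be obtained from a word $w$ by making each gap a variable with the same label, and replacing each letter $I$ by two copies of $Z_I$ that rise from the adjacent gaps to a common fresh top. Then $q_w$ is an oriented path with one binary predicate.

**Lemma 4.** *For an ABox $\mathcal A$, let $\mathcal G(\mathcal A)$ have the same nodes and labels, with $a\sim_I b$ iff $\mathcal A\models\exists z\,(Z_I(a,z)\wedge Z_I(b,z))$.*

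1. *$\mathcal G(\mathcal A)$ is a network, and $q_w$ maps to a model of $\mathcal A$ iff $w$ can be read in the corresponding model of $\mathcal G(\mathcal A)$.*
2. *Let $\mathcal G$ be generated by a list of edges, and let $\mathcal A$ be obtained by replacing each edge as in the definition of $q_w$. Then $\mathcal G(\mathcal A)$ is $\mathcal G$ together with some isolated unlabelled nodes.*

*Proof.* The first item is immediate. For the second, $\mathcal A$ has levels $0,\dots,n+2$. A homomorphism $Z_I\to\mathcal A$ preserves levels, so its image lies in a single copy of some $Z_J$, and then $I\subseteq J$. ∎

From now on, we work with words and networks.

### 3.3. An ExpTime-hard problem about trees

Let $\Sigma$ be a finite alphabet with a distinguished element $\triangleright$ and a set of *rules* $a\leftarrow a_1\dots a_k$, where $0\le k\le 2$. Let $\Psi$ be a finite set of sequences $X_1\dots X_l$ of subsets of $\Sigma$.

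A string *avoids* $\Psi$ if it has no factor $b_1\dots b_l$ with $b_i\in X_i$ for all $i$, for any sequence in $\Psi$. A *good tree* is a finite $\Sigma$-labelled ordered tree with root $\triangleright$ in which every node and its children form a rule and every branch avoids $\Psi$.

**Lemma 5.** *For some fixed alphabet and rules, it is ExpTime-hard to decide, given $\Psi$, whether a good tree exists. This holds under the promise that the strings avoiding $\Psi$ are of bounded length.*

*Proof.* Fix an alternating polynomial-space machine for an ExpTime-complete language [16]. We may assume the following normal form. Configurations are strings over an alphabet $\Gamma$, and their two successors are given by local maps $\delta_0,\delta_1\colon(\Gamma\cup\{\#\})^3\to\Gamma$. Existential and universal steps alternate, beginning with an existential one. Acceptance is indicated by the first symbol of a configuration.

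Given an input, choose a polynomially large $n$ such that $n$ cells suffice and, if the input is accepted, some accepting computation tree has fewer than $2^n$ configurations on each branch.

The alphabet $\Sigma$ consists of the *separators* $\triangleright,\exists,\forall,\blacksquare$ and the *cells*. A cell comprises a tape symbol from $\Gamma$, a move bit $b$, a counter bit $k$ and a carry bit $c$. The rules say that $\blacksquare$ has no children, the children of $\forall$ are two cells with move bits $0$ and $1$, and every other node has one child.

We choose $\Psi$ to forbid the violations of the following conditions.

- Among any $n+1$ consecutive symbols, exactly one is a separator. The $n$ cells between two separators form a *block*.
- The block after $\triangleright$ holds the initial configuration and counter bits $0$. The block before $\blacksquare$ holds an accepting configuration.
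- The next separator after $\triangleright$ or $\forall$ is $\exists$ or $\blacksquare$. The next one after $\exists$ is $\forall$ or $\blacksquare$.
- Adjacent cells have equal move bits. The tape symbol of a cell with move bit $b$ is the value of $\delta_b$ on the three symbols centred $n+1$ places earlier, with separators read as $\#$.
- The first cell of a block has carry $1$. A cell with bits $k,c$ passes the carry $kc$ to the next cell, and the last cell of a block has $kc=0$. The cell $n+1$ places later has counter bit $k\oplus c$.

Each condition requires polynomially many sequences of length at most $n+3$. A good tree exists iff the input is accepted. In any string avoiding $\Psi$, the counter increases from block to block and never overflows, which gives the promise. ∎

## 4. Many patterns in one path

Fix $\Sigma$ and the rules from Lemma 5. Let $\Lambda$ consist of the subsets of $\Sigma$ and the symbols $t,f,d,u,p,e,r,h,k,o_1,o_2,l_1,l_2,l_3$. We use the following letters, where $a\in\Sigma$ and $X\subseteq\Sigma$:

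$$\begin{aligned}
&\mathsf p=\{p\}, && \mathsf e=\{p,e\}, && \mathsf r=\{p,e,r\},\\
&\mathsf t=\mathsf r\cup\{t\}, && \mathsf f=\mathsf r\cup\{f\}, && \Omega=\Lambda\setminus\{t,f\},\\
&\mathsf h=\mathsf r\cup\{h\}, && \mathsf k=\mathsf r\cup\{k\}, && \mathsf m_a=\mathsf r\cup\{X\mid a\in X\},\\
&[X]=\mathsf e\cup\{X\}, && \mathsf o_i=\mathsf e\cup\{o_i\}, && \mathsf l_i=\mathsf p\cup\{l_i\},\\
&\mathsf d=\{d\}, && \mathsf u=\{u\}.
\end{aligned}$$

A *pattern* is a non-empty word with the following properties:

- its letters are among those listed, other than $\Omega$, $\mathsf d$ and $\mathsf u$, so they all include $\mathsf p$;
- each $T$-gap is next to $\mathsf t$, and each $F$-gap is next to $\mathsf f$;
- no gap is next to both $\mathsf t$ and $\mathsf f$.

Let $\varphi_1,\dots,\varphi_m$ be patterns of length at most $K$. Writing labels in their gaps, put

$$\omega=\mathsf t\,T\,\Omega\,F\,\mathsf f,\qquad \sigma=\mathsf t\,\mathsf f\,\mathsf p^K\mathsf d\,\mathsf p^3,\qquad \tau=\mathsf p^3\mathsf u\,\mathsf p^K\mathsf t\,\mathsf f,$$

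$$w=\sigma\ \omega_0\ \mathsf d\varphi_1\mathsf u\ \omega_1\ \mathsf d\varphi_2\mathsf u\ \omega_2\ \dots\ \mathsf d\varphi_m\mathsf u\ \omega_m\ \tau .$$

Here $\omega_j$ is $\omega$ if a neighbouring pattern has a labelled gap. Otherwise it is $\omega$ with its labels erased. The two outer occurrences of $\mathsf t\mathsf f$ are the *markers*.

The purpose of $\omega$ is the following observation.

> **(absorb)** Suppose $a$ is in $T$ and has $\mathsf t$, $b$ is in $F$ and has $\mathsf f$, and $a\sim_\Omega b$. Then any factor of $w$ between the markers can be read by sending the gaps next to $\mathsf t$ to $a$, those next to $\mathsf f$ to $b$, and each other gap to either node.

This holds because every letter other than $\mathsf t$ and $\mathsf f$ is included in $\Omega$.

### 4.1. Arbitrary networks

Let $\mathcal G$ be any network. A node is *free* if it is labelled $A$ and has both $\mathsf t$ and $\mathsf f$; it need not be undecided. A *source* is the last node of a reading of $\sigma\omega\mathsf d$ in $\mathcal G$. A *sink* is the first node of a reading of $\mathsf u\omega\tau$ in $\mathcal G$.

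We define two kinds of *constraints*, each with some nodes in *$T$-positions* and some in *$F$-positions*. In both kinds, a node in a $T$-position must be free or labelled $T$, and likewise for $F$.

- A *copy* of $\varphi_j$ is a reading of the letters of $\varphi_j$ from a source to a sink. Its positions are the labelled gaps of $\varphi_j$.
- An *$\Omega$-pair* is a pair $a\sim_\Omega b$ in which $a$ has $\mathsf t$, $b$ has $\mathsf f$, and at least one of them is free. Here $a$ is in a $T$-position and $b$ in an $F$-position.

A model *violates* a constraint if all nodes in its $T$-positions are in $T$ and all nodes in its $F$-positions are in $F$. A model is *tidy* if each undecided non-free node is coloured $T$ when it has $\mathsf f$, and $F$ otherwise.

**Lemma 6.**

1. *A $w$-free model violates no constraint. If a pattern without labels has a copy, then $w$ can be read in $\mathcal G$ itself.*
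2. *If $w$ cannot be read in $\mathcal G$, then every tidy model violating no constraint is $w$-free.*

*Proof.* (1) If an $\Omega$-pair is violated, read both markers at its free node and the rest of $w$ by (absorb).

Suppose a copy of $\varphi_j$ is violated. Together with its source and sink, it gives a reading of $\sigma\omega\,\mathsf d\varphi_j\mathsf u\,\omega\tau$. By (absorb), the first $\omega$ can be replaced by the factor $\omega_0\dots\omega_{j-1}$ of $w$, and the second by $\omega_j\dots\omega_m$, keeping the same end nodes. If $\varphi_j$ has no labels, this reading uses only labels of $\mathcal G$.

(2) Suppose $w$ is read in a tidy model. An undecided non-free node cannot receive a labelled gap: if it has $\mathsf t$, it is coloured $F$, and if it has $\mathsf f$, it is coloured $T$. Since the reading is not one in $\mathcal G$, some labelled gap goes to a free node.

If this happens in some $\omega_j$, an $\Omega$-pair is violated. Otherwise, all the $\omega_j$ are read in $\mathcal G$, and a labelled gap of some $\varphi_j$ goes to a free node $v$. We read $\sigma$ by starting with $\mathsf t\mathsf f$ at $v$ and then walking backwards along the given reading to the beginning of $\omega_{j-1}=\omega$. So the reading of $\varphi_j$ starts at a source. In the same way, it ends at a sink. It is therefore a violated copy. ∎

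### 4.2. Framed networks

Let $\mathcal N$ be a network generated by edges whose labels contain neither $d$ nor $u$. We obtain the *framed* network $\mathcal N^+$ by attaching two fresh paths to every free node $v$. One spells $\omega\mathsf d$ and ends at $v$. The other spells $\mathsf u\omega$ and starts at $v$. Both carry the labels of $\omega$.

**Lemma 7.** *Every free node of $\mathcal N$ is a source and a sink in $\mathcal N^+$. If $w$ can be read in a model of $\mathcal N^+$, then some $\varphi_j$ can be read in its restriction to $\mathcal N$.*

*Proof.* For the first claim, read $\mathsf t\mathsf f\mathsf p^K$ at $v$, walk to the far end of the first attached path by $\mathsf d\mathsf p^3$, and return by $\omega\mathsf d$. Sinks are treated symmetrically.

For the second, call the $\mathsf d$- and $\mathsf u$-edges *bridges*. Removing them leaves $\mathcal N$ and the attached copies of $\omega$. Call such a copy an *entry* if it lies behind a $\mathsf d$-bridge, and an *exit* otherwise. A bridge can be crossed only by its own letter.

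No node of an entry or exit has both $\mathsf t$ and $\mathsf f$, so the markers are read in $\mathcal N$. Each $\omega_j$ contains $\Omega$, so it is read within an entry or an exit. As $\sigma$ has no occurrence of $\mathsf u$, the factor $\omega_0$ is read in an entry. As $\tau$ has no occurrence of $\mathsf d$, the factor $\omega_m$ is read in an exit.

Hence some $\mathsf d\varphi_j\mathsf u$ leads from an entry to an exit. It must cross two bridges, which only its first and last letters can do. So $\varphi_j$ is read in $\mathcal N$. ∎

## 5. Proving the L/coNP gap

Fix an instance $\Psi$ of the problem in Lemma 5 that satisfies the promise.

### 5.1. The patterns

The patterns come in four tiers.

**Tier 0.** For each rule $a\leftarrow a_1\dots a_k$, we take the *gate pattern*

$$\mathsf f\,F\,\mathsf m_a\ \ \mathsf o_1\mathsf o_2\ \ \mathsf t\,T\,\mathsf h\ \ \mathsf r\ \ \mathsf t\,T\,\mathsf k\ \ \prod_{i=1}^{k}\bigl(\mathsf r\,\mathsf r\ \mathsf t\,T\,\mathsf m_{a_i}\bigr).$$

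A copy of it is called a *gate*. The nodes in its positions are, from left to right, its *conclusion*, its *first hub*, its *second hub* and its *premises*. We also take

$$\textit{choice:}\quad \mathsf f F\mathsf h\ \ \mathsf l_1\mathsf l_2\mathsf l_3\ \ \mathsf f F\mathsf h\ \ \mathsf l_1\mathsf l_2\mathsf l_3\ \ \mathsf f F\mathsf h,\qquad\quad \textit{test:}\quad \mathsf t\,T\mathsf m_\triangleright\ \ \mathsf l_1\mathsf l_2\mathsf l_3\ \ \mathsf t\,T\mathsf m_\triangleright .$$

**Tier 1.** The *feedback* word is $\ \mathsf t\,T\,[\Sigma]\ \mathsf e^{20}\ \mathsf h\,F\,\mathsf f$.

**Tier 2.** The *equality* words are $\ \mathsf t\,T\,\mathsf h\ \mathsf e^{50}\ \mathsf k\,F\,\mathsf f\ $ and $\ \mathsf f\,F\,\mathsf h\ \mathsf e^{50}\ \mathsf k\,T\,\mathsf t$.

**Tier 3.** These words have no labels. The *clash* words are $[\Sigma]\mathsf h$, $[\Sigma]\mathsf k$, $\mathsf h\mathsf k$, and $[\{a\}][\{b\}]$ for $a\ne b$. For each $X_1\dots X_l\in\Psi$, there is an *error* word

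$$[X_1]\,\chi\,[X_2]\,\chi\dots\chi\,[X_l],\qquad\text{where }\ \chi=\mathsf e\,\mathsf o_1\mathsf o_2\,\mathsf r^{20}.$$

For $i=1,2,3$ in turn, let $N_i$ be the maximal length of a pattern of a lower tier. Each word $v$ of tier $i$ becomes the pattern $\mathsf p^{N_i}v\,\mathsf p^{N_i}$. The padding has the following effect in any network.

> **(reach)** If a node lies on a copy of a pattern of tier less than $i$, then $\mathsf p^{N_i}$ can be read from a source to this node, and from this node to a sink.

Let $w$ be the word built from all these patterns as in Section 4. Then $q_w$ is twinless and computable from $\Psi$ in polynomial time. Only the error patterns depend on $\Psi$, so the number of labelled nodes of $q_w$ is bounded by a constant.

We shall use that a gate has at most 17 letters, that all of them include $\mathsf e$, and that those after $\mathsf o_2$ include $\mathsf r$.

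### 5.2. How gates transmit colours

Let $\mathcal G$ be any network. We define *complete* gates and nodes inductively: a gate is complete if all its premises are complete, and then its conclusion is complete too. In particular, a gate without premises is complete.

**Lemma 8.** *The following hold in every $w$-free model of $\mathcal G$.*

1. *If a premise of a gate is in $T$, then so is its first hub.*
2. *If two gates, possibly equal, share a node and one of their hubs is in $T$, then all their hubs are in $T$.*
3. *If a hub of a complete gate is in $T$, then its conclusion is in $T$ and not in $F$.*
4. *If a hub of a gate is in $T$, then all its complete premises are in $T$.*

*Proof.* A hub that is not in $T$ must be free, so it is in $F$ and has $\mathsf f$.

(1) If the first hub were not in $T$, we could read the feedback word along the gate from the premise to that hub. By (reach), this gives a violated copy, contrary to Lemma 6.

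(2) A first and a second hub of the two gates are joined by at most 34 edges including $\mathsf e$. If exactly one of them were in $T$, an equality word could be read between them. Again (reach) gives a violated copy.

(3) We use induction on the definition of completeness. Each premise is the conclusion of an earlier complete gate. The hubs of that gate are in $T$ by (2), so the premise is in $T$ by induction. Both hubs of the given gate are in $T$ by (2). As the gate is not violated, its conclusion is not in $F$. It is therefore free, and so in $T$.

(4) This follows from (2) and (3). ∎

### 5.3. If a good tree exists: coNP-hardness

We turn a good tree into a network, called a *wire*. For each tree node $z$, with label $a$, add two nodes $g_z$ and $g_z'$. Label $z$, $g_z$ and $g'_z$ by $A$, and add the following edges:

- loops $\mathsf t$ and $\mathsf f$ at each of $z$, $g_z$ and $g'_z$;
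- a loop $\mathsf m_a$ at $z$, a loop $\mathsf h$ at $g_z$, and a loop $\mathsf k$ at $g'_z$;
- a path $\mathsf o_1\mathsf o_2$ from $z$ to $g_z$;
- $\mathsf r$-edges from $g'_z$ to $g_z$ and to the children of $z$.

Given a 3CNF $\psi$, take a separate wire for each occurrence of a literal. For each clause, let $z_1,z_2,z_3$ be the roots of its three wires. Add fresh paths $\mathsf l_1\mathsf l_2\mathsf l_3$ from $g_{z_1}$ to $g_{z_2}$ and from $g_{z_2}$ to $g_{z_3}$. For every two complementary occurrences, add such a path between the roots of their wires. Call the resulting network $\mathcal N_\psi$.

**Lemma 9.** *$\mathcal N_\psi^+$ has a $w$-free model iff $\psi$ is satisfiable.*

*Proof.* ($\Rightarrow$) All $A$-nodes are free, so they are sources and sinks by Lemma 7. Thus each tree node $z$ is the conclusion of a complete gate with hubs $g_z$ and $g'_z$. Each clause gives a copy of the choice pattern, and each complementary pair gives a copy of the test pattern.

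In a $w$-free model, every clause therefore has an occurrence whose root $z$ has $g_z$ in $T$. By Lemma 8(3), $z$ is in $T$. By the test constraints, no two occurrences chosen in this way are complementary. So $\psi$ is satisfiable.

($\Leftarrow$) Take a satisfying assignment, and colour all $A$-nodes of each wire by the truth value of its literal. By Lemma 7, it suffices to show that none of the words of Section 5.1 can be read in this model of $\mathcal N_\psi$.

*Gate, feedback and equality words.* All their letters include $\mathsf e$, so a reading stays within one wire. It needs both colours, while a wire has only one.

*Choice and test words.* Between two $A$-nodes, $\mathsf l_1\mathsf l_2\mathsf l_3$ can be read only by traversing one of the added paths from beginning to end. So a choice word requires a false clause, and a test word requires two true complementary literals.

*Clash words.* Their letters can be read only on loops, and no node has both letters of a clash word.

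*Error words.* Suppose $\chi$ is read from a tree node $z$ to a tree node $z'$. After $\mathsf e$, we are at a node having $\mathsf o_1$, which is $z$ or the midpoint of its $\mathsf o_1\mathsf o_2$-path. After $\mathsf o_1$, we need $\mathsf o_2$, so we are at this midpoint. After $\mathsf o_2$, we need $\mathsf r$, so we are at $g_z$. The only tree nodes reachable from $g_z$ by $\mathsf r$-steps are the children of $z$. Hence $z'$ is a child of $z$. A reading of an error word would thus exhibit a branch of the good tree that does not avoid $\Psi$. ∎

By Lemma 4, we obtain a logspace reduction of unsatisfiability of 3CNFs to answering the OMQ over twinless ABoxes. So the OMQ is coNP-complete with either ontology.

Now regard $\psi$ as a structure with eight ternary relations on its variables. The nodes of the constructed ABox are tuples of variables of bounded length, each carrying one of finitely many tags. Its atoms are defined by UCQs over $\psi$. A datalog rewriting of the OMQ would therefore give a datalog program for unsatisfiability of 3CNFs. No such program exists [9].

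### 5.4. If no good tree exists: a symmetric datalog rewriting

Suppose now that there is no good tree. Let $\mathcal G$ be an arbitrary network, possibly with twins. If $w$ can be read in $\mathcal G$, the answer is 'yes'. **Until the construction of the program, we assume that it cannot.** By Lemma 6(1), no pattern of tier 3 then has a copy.

Call a node *hub-like* if it has $\mathsf h$ or $\mathsf k$.

**Lemma 10.**

1. *A node on a copy has at most one of the letters $[\Sigma]$, $\mathsf h$, $\mathsf k$, and at most one letter $\mathsf m_a$. In particular, it belongs to no $\Omega$-pair.*
2. *There is a bound, depending only on $\Psi$, on the length of any sequence of gates in which the conclusion of each gate is a premise of the previous one.*
3. *No complete node has $\mathsf m_\triangleright$.*

*Proof.* (1) Otherwise (reach) gives a copy of a clash pattern. A node of an $\Omega$-pair has all the letters mentioned.

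(2) Let the conclusions in the sequence have the letters $\mathsf m_{a_1},\mathsf m_{a_2},\dots$. The word $\chi$ can be read along any gate from its conclusion to any of its premises. So, by (reach), the string $a_1a_2\dots$ avoids $\Psi$, and the promise bounds its length.

(3) Unfold the derivation of completeness into a tree. By (1), its labels obey the rules, and its root is $\triangleright$. As in (2), its branches avoid $\Psi$. It would be a good tree. ∎

We next describe which colours are forced.

A node is *on* if it is labelled $T$ or is *pushed*. Inductively, the conclusion of a gate is pushed if each premise is on or complete and at least one premise is on.

We write $u\Rightarrow v$ in the following two cases:

- some $\Omega$-pair, feedback copy or equality copy has $u$ in its $T$-position and $v$ in its $F$-position;
- some complete gate has second hub $u$ and conclusion $v$.

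A node $u$ is *off* if there is a chain $u=v_0\Rightarrow\dots\Rightarrow v_n$, with $n\ge1$, whose inner nodes are free and whose last node is labelled $F$.

**Lemma 11.** *$\mathcal G$ has no $w$-free model iff one of the following holds:*

- (a) *some pushed node is labelled $F$;*
- (b) *some node is both on and off;*
- (c) *both positions of some test copy are on;*
- (d) *each of the three positions of some choice copy is off or labelled $F$.*

*Proof.* ($\Leftarrow$) Suppose there is a $w$-free model. We show by induction that pushed nodes are in $T$ and not in $F$. Consider the gate pushing $z$. Its premises that are on are in $T$, and there is at least one. By Lemma 8, its hubs and its complete premises are in $T$ as well. So $z$ is not in $F$; hence it is free and in $T$.

Next, if $u\Rightarrow v$ and $u$ is in $T$, then $v$ is not in $F$, by Lemmas 6(1) and 8(3). A free node that is not in $F$ is in $T$. Following a chain, we see that no off node is in $T$. In particular, a free off node is in $F$.

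Each of (a)–(d) now gives a contradiction or a violated constraint.

($\Rightarrow$) Suppose none of (a)–(d) holds. Take the tidy model that colours each undecided free node as follows:

- if it is hub-like or complete, it gets $F$ when it is off and $T$ otherwise;
- in all other cases, it gets $T$ when it is on and $F$ otherwise.

By (a) and (b), pushed nodes are in $T$ and not in $F$, and off nodes are not in $T$. By Lemma 6(2), it remains to check that no constraint is violated.

*$\Omega$-pairs, feedback and equality copies.* Let $u\Rightarrow v$ be the corresponding step, and suppose $v$ is in $F$. As $v$ is hub-like, it is labelled $F$ or is free and off. In either case $u$ is off, so it is not in $T$.

*Choice copies.* The three nodes are hub-like. If all were in $F$, we would have (d).

*Test copies.* By Lemma 10, the two nodes are neither hub-like nor complete. If both were in $T$, we would have (c).

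*Gates.* Suppose both hubs and all premises are in $T$. The premises are not hub-like, so each is on or complete. If one of them is on, the conclusion $z$ is pushed, and so is not in $F$.

Otherwise the gate is complete, and $g'\Rightarrow z$ for its second hub $g'$. If the complete node $z$ were in $F$, it would be labelled $F$ or be free and off. Then $g'$ would be off, although it is in $T$. ∎

By Lemma 10(2), the only unbounded recursion in Lemma 11 is in the definition of 'off'. The next lemma shows that this recursion is undirected.

**Lemma 12.** *Every off node has a witnessing chain in which $v_{i+1}\Rightarrow v_i$ holds whenever $v_i$ and $v_{i+1}$ are both inner nodes.*

*Proof.* By Lemma 10(1), a gate step leads from a hub-like node to one that is not. A feedback step does the opposite. All other steps join two hub-like nodes.

Take a shortest witnessing chain, and suppose that an inner node $v_i$ is not hub-like. Then $v_{i-1}$ is the second hub of a gate with conclusion $v_i$, and $v_i\Rightarrow v_{i+1}$ is a feedback step. The feedback copy and the gate join $v_{i+1}$ to $v_{i-1}$ by at most $22+17$ edges including $\mathsf e$. By (reach), the second equality pattern has a copy with $v_{i+1}$ in its $F$-position and $v_{i-1}$ in its $T$-position. So $v_{i-1}\Rightarrow v_{i+1}$, which shortens the chain.

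Thus all inner nodes are hub-like, and a step between two of them comes from an $\Omega$-pair or an equality copy. The reverse of an $\Omega$-pair of free nodes is again an $\Omega$-pair.

Consider an equality copy whose left position holds an inner node $a$ and whose right position holds an inner node $b$. We claim that both $\mathsf p^{N_2}\mathsf t$ and $\mathsf p^{N_2}\mathsf f$ can be read from a source to $a$.

The step of the chain leaving $a$ comes from a constraint with $a$ in a $T$-position. By Lemma 10(1), this constraint is not an $\Omega$-pair. If it is a copy of tier 0 or 1, then (reach) gives a reading of $\mathsf p^{N_2}\mathsf t$. If it is an equality copy, then $a$ is in its left position, because $a$ has $\mathsf h$ and hence not $\mathsf k$. The copy then begins with the required reading. The step entering $a$ gives $\mathsf p^{N_2}\mathsf f$ in the same way.

Symmetrically, both $\mathsf t\,\mathsf p^{N_2}$ and $\mathsf f\,\mathsf p^{N_2}$ can be read from $b$ to a sink. The two equality patterns have the same middle part $\mathsf h\,\mathsf e^{50}\mathsf k$, so both have copies on $a$ and $b$. Hence $a\Rightarrow b$ and $b\Rightarrow a$. ∎

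**The program.** The relations $\sim_I$ of $\mathcal G(\mathcal A)$ are defined by CQs over $\mathcal A$. So free nodes and constraints are defined by UCQs. Cutting the inductive definitions at the depth given by Lemma 10(2), we also obtain UCQs for 'complete', 'pushed', 'on' and $\Rightarrow$. Put

$$\begin{aligned}
\mathit{Seed}(x)&=\mathit{Free}(x)\wedge\exists y\,\bigl((x\Rightarrow y)\wedge F(y)\bigr),\\
\mathit{Rev}(x,x')&=\mathit{Free}(x)\wedge\mathit{Free}(x')\wedge(x\Rightarrow x')\wedge(x'\Rightarrow x).
\end{aligned}$$

Let $S$ be the set of nodes connected to a seed by a possibly empty $\mathit{Rev}$-path. By Lemma 12, a node $u$ is off iff $u\Rightarrow v$ for some $v$ that is labelled $F$ or belongs to $S$. The disjunction of (a)–(d) is therefore a UCQ with at most three $S$-atoms in each disjunct.

We compute $S\times S\times S$ as one ternary predicate $Y$, using the rules

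$$Y(x,y,z)\leftarrow \mathit{Seed}(x)\wedge\mathit{Seed}(y)\wedge\mathit{Seed}(z),\qquad Y(x',y,z)\leftarrow Y(x,y,z)\wedge\mathit{Rev}(x,x'),$$

and the analogues of the second rule for $y$ and $z$. Each disjunct of (a)–(d) becomes a goal rule with at most one $Y$-atom. We add the goal rule with body $q_w$ and unfold all UCQs into separate rules.

Exchanging $x$ and $x'$ permutes the disjuncts of $\mathit{Rev}$, so the program is symmetric. If $q_w$ maps to the ABox, both the program and $(\mathsf{cov}_A,q_w)$ answer 'yes'. Otherwise they agree by Lemmas 4, 11 and 12. For $\mathsf{cov}_A^\bot$, we add the goal rule with body $F(x)\wedge T(x)$.

Thus both OMQs are in L. They are L-hard because $q_w$ is twinless and contains both labels [1, Section 3.2].

Lemma 5 and Sections 5.3 and 5.4 together prove Theorem 1. Corollary 3 follows from Theorems 1 and 2. ∎

## 6. Conclusion

The tetrachotomy of [1] depends on the edges of the path having a common direction. Without this assumption, recognising datalog rewritability is as hard for paths as for arbitrary trees. Forbidding twins and multiple edges does not help. Nor does fixing the signature or bounding the number of labelled nodes.

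### 6.1. Next steps

The following questions are not settled here.

1. Our construction relies on zigzags. It says nothing about ditrees or about directed paths with twins, the other two families in the first open problem of [1].
2. We have a matching upper bound only for datalog rewritability. Assuming P ≠ NP, tractability of tree-shaped (d)d-sirups is decidable in NExpTime, by guessing a Siggers polymorphism of the core of the template in Section 3.1 [10, 11]. Is it in ExpTime?
3. Assuming P ≠ NP, is every tractable dd-sirup with an oriented path datalog-rewritable?
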